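# Continuous Upper Confidence Trees with Polynomial Exploration: A Short Consistency Proof and the Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auger, Couëtoux and Teytaud stated that their algorithm PUCT estimates Bellman values at a polynomial rate, exponentially surely, in finite horizon Markov Decision Processes with arbitrary state and action spaces. We give a short proof of this property for a wide range of coefficients, theirs included. It consists of one union bound on a tree sampled in advance, followed by a deterministic induction. The printed exponent $1/(10d_{\max})$ cannot be proved as it stands, because it is false in general for the published coefficients. For those coefficients our exponent is the best possible. With other coefficients, the same proof gives the printed exponents at every depth whenever the regularity exponent $p$ is below 7, and an exponent of order $1/(p\,d_{\max})$ for every $p$.

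**Keywords:** Upper Confidence Trees, Progressive Widening, Consistency Proof, Convergence Rate

## 1 State of the Art and Outline of the Paper

Upper Confidence Trees [8] were designed for finitely many actions. Double progressive widening [4] adapts them to continuous problems by letting the number of children of a node grow slowly with its number of visits. Auger, Couëtoux and Teytaud [2] combined it with a polynomial exploration bonus in the algorithm PUCT. Their main theorem asserts that, after $n$ visits, the error at a decision node with $h$ decisions remaining is $O(n^{-1/(10h)})$ outside an event of stretched exponentially small probability. It makes a similar assertion for random nodes.

The proof in [2] is reused in [16], and we know of no different proof for this algorithm. Polynomial bonuses have also been analysed for finite action sets [14] and for hierarchically partitioned ones [12, 5], with polynomial tail bounds. The closest method to ours is that of Kong and Indelman [9]. For a partially observable problem with finitely many actions, they collect the local estimates on a single event and then run a deterministic backward induction.

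We follow the same plan, with classical tools. Sampling the tree in advance goes back to sparse sampling [7] and to the reward-stack model of bandits [11]. Decision nodes are treated by the optimism argument for UCB [1], which was used with a growing sample of arms in [15]; see also [10] for the origin of such index rules. Several parts of the proof in [2] then become unnecessary:

- the lemma that the children of a random node have almost equal visit counts;
- the lower bound on the number of visits of each action;
- the intermediate time scales and the two partitions of the children into classes;
- the transfer of probability estimates from layer to layer at random visit counts.

**The printed statement needs a correction.** The proof of Lemma 4 of [2] ends with the inequality $\xi e(1-\alpha)\gamma\ge\gamma/(1+7\gamma)$, where $\xi\le1$ and $e<1/2$. This fails whenever $\gamma\le1/7$, and we show that the announced exponent fails too. We therefore prove the theorem with the same algorithm, hypotheses and probability guarantee, but with the true exponent. This yields the printed statement in every case where it is true, apart from two threshold cases that we do not examine. Our counterexample is a continuous version of the chain of Coquelin and Munos [3], revisited in [13].

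Sections 2 and 3 fix the setting and the algorithm, and Section 4 states the results. Sections 5, 6 and 7 contain the whole consistency proof, whose only external probabilistic ingredient is Hoeffding's inequality. Section 8 evaluates the exponents and proves that they are sharp for the published coefficients. Section 9 concludes.

## 2 Specification of the Markov Decision Tree Setting

The setting is that of [2]. *Decision nodes* $z$ alternate with *random nodes* $w=(z,a)$. An action sampler produces children of decision nodes, and a simulator produces children of random nodes. Each call uses fresh randomness and creates a separate child. The root $r$ is a decision node. After $d_{\max}$ decisions the process reaches a leaf, which carries a reward in $[0,1]$.

We index layers by their *height* $h=d_{\max}-d$, where $d$ is the depth used in [2]. Leaves have height $0$, random nodes have heights $\frac12,\frac32,\dots$, and the other decision nodes have heights $1,\dots,d_{\max}$.

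The Bellman value $V^*$ of a leaf is its reward. At the other nodes,
$$V^*(z,a)=\int V^*(z')\,dP(z'\mid z,a),\qquad V^*(z)=\sup_a V^*(z,a).$$

**Regularity hypothesis.** There are $\theta>0$ and $p>1$ such that, at every non-leaf decision node $z$, a sampled action $a$ satisfies
$$\mathbb P\big(V^*(z,a)\ge V^*(z)-\Delta\big)\ge\min(1,\theta\Delta^p)\quad\text{for all }\Delta>0.\tag{1}$$

## 3 Specification of the Algorithm

Each height $h\ge\frac12$ has a widening coefficient $\alpha_h$, and each integer height $h\ge1$ has an exploration coefficient $e_h$. We call the coefficients *admissible* if
$$\alpha_{1/2}=1,\qquad 0<\alpha_h<1\ \text{ for }h\ge1,\qquad 0<e_h<1-\alpha_h.$$
We drop the index $h$ when the height is clear.

> **PUCT [2].** An episode descends from the root to a leaf and credits the reward to every node on its path. At the $t$-th visit of a non-leaf node:
>
> - If $\lfloor t^\alpha\rfloor>\lfloor(t-1)^\alpha\rfloor$, sample a new child and move to it.
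> - Otherwise, at a random node, move to a least visited child.
> - Otherwise, at a decision node, move to a child of largest *score*. A child with $m$ earlier visits and mean reward $\hat V$ has score $\hat V+\sqrt{t^e/m}$.

Ties, which [2] leaves unspecified, go to the oldest child. After $t$ visits a node has $\lfloor t^\alpha\rfloor$ children, each visited at least once.

**Sampling in advance.** Before the first episode, draw an infinite i.i.d. sequence of children for the root, then such a sequence for each of these children, and so on down to the leaves. When PUCT asks for a new child, give it the next one in the sequence. This does not change the law of the run.

On this fixed tree, what happens below a node $y$ at its $t$-th visit depends only on $t$ and on the subtree of $y$. So the mean $\hat V_n(y)$ of the first $n$ rewards of $y$ is defined for every $n\ge1$, by running PUCT from $y$. If $n_i$ of those $n$ visits go to child $i$, then
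$$\hat V_n(y)=\sum_{i\le n^\alpha}\frac{n_i}{n}\,\hat V_{n_i}(i).\tag{2}$$
At a random node, the counts $n_i$ are deterministic.

## 4 Main Result

**Definition 1 ([2]).** A property is *exponentially sure* (e.s.) in $n$ if it fails with probability at most $K\exp(-\kappa n^\eta)$ for some constants $K,\kappa,\eta>0$.

Set $g_{1/2}=2/5$. For $h\ge1$, write $g'=g_{h-1/2}$ and define
$$g_h=\begin{cases}\min\left\{(1-\alpha_h)g',\ \dfrac{\alpha_h}{2}\right\}&\text{at random nodes},\\[3mm] \min\left\{(1-\alpha_h)g',\ \dfrac{\alpha_h}{p},\ \dfrac{e_hg'}{1-2g'},\ \dfrac{1-\alpha_h-e_h}{2}\right\}&\text{at decision nodes}.\end{cases}\tag{3}$$
For admissible coefficients, these numbers are positive and decrease with $h$.

**Theorem 1.** *Assume (1) and let the coefficients be admissible. For every node $x$ of height $H\ge\frac12$ and every $\gamma<g_H$,*
$$|\hat V_n(x)-V^*(x)|\le n^{-\gamma}\quad\text{e.s. in }n.$$
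*The constants $K,\kappa,\eta$ depend only on $H,\gamma,p,\theta$ and the coefficients.*

Summing the failure probabilities shows that, e.s. in $m$, the bound holds for all $n\ge m$ at once. It therefore applies to the random number $n(x)$ of visits that $x$ has received at any moment of the run, as soon as $n(x)\ge m$. This is how we read "e.s. in $n(x)$" in [2].

**Table 1.** Coefficients and target exponents. The exponents announced in [2] are $\gamma_h(10)$.

| | Decision node ($h$ integer) | Random node ($h$ half-integer) |
|---|---|---|
| Target $\gamma_h(c)$ | $\frac1{ch}$ | $\frac1{c(h-1/2)+3}$ |
| Published coefficients [2] | $\alpha_h=\frac1{10h-3}$, $\ e_h=\frac1{2p}\left(1-\frac3{10h}\right)$ | $\alpha_{1/2}=1$, $\ \alpha_h=\frac3{10h-3}$ for $h\ge\frac32$ |
| Retuned coefficients, $p<q<c-3$ | $\alpha_h=q\gamma_h(c)$, $\ e_h=1-(c-1)\gamma_h(c)$ | $\alpha_h=3\gamma_h(c)$ |

**Corollary 1.** *For any $c>p+3$, the retuned coefficients give $|\hat V_n(x)-V^*(x)|\le n^{-\gamma_h(c)}$ e.s. in $n$, at every node $x$ of every height $h\ge\frac12$. In particular, they attain all the exponents announced in [2] when $p<7$.*

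**Corollary 2.** *Under the hypotheses of Theorem 1, let $H=d_{\max}$ and $\gamma<(1-\alpha_H)g_H$. The most visited child $w_n$ of the root after $n$ episodes satisfies $V^*(w_n)\ge V^*(r)-n^{-\gamma}$ e.s. in $n$.*

For the published coefficients, the exponent in Theorem 1 cannot be improved.

**Theorem 2.** *Use the published coefficients. For every $p>1$, every integer $h\ge1$ and every $\gamma>g_h$, there is a process of horizon $h$ satisfying (1) such that*
$$\liminf_{n\to\infty}\ \mathbb P\big(\hat V_n(r)\le V^*(r)-n^{-\gamma}\big)>0.$$

**Corollary 3.** *Let $p_1=10/7$ and $p_2=(3+\sqrt{723})/28\approx1.07$. For $d_{\max}\in\{1,2\}$, Theorem 1 of [2] is true as printed if $p<p_{d_{\max}}$ and false if $p>p_{d_{\max}}$. For $d_{\max}\ge3$ it is false for every $p>1$.*

To prove Theorem 1, fix $x$, an integer $N\ge1$ and a real $L\ge6$. Let $T$ be the finite tree rooted at $x$ in which each non-leaf node keeps its first $N$ children.

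**Definition 2 (Typical tree).** $T$ is *typical* if the following hold for all $1\le n\le N$.

- **(R)** Every random node $w$ of $T$ satisfies $\left|\sum_i\frac{n_i}{n}V^*(i)-V^*(w)\right|\le Ln^{-\alpha/2}$.
- **(D)** Every non-leaf decision node $z$ of $T$ has a child $j\le n^\alpha$ with $V^*(j)\ge V^*(z)-Ln^{-\alpha/p}$.

These conditions involve only true values and deterministic counts. They do not involve the adaptive choices of PUCT.

**Definition 3 (Induction property).** $Cons(h,A)$ means that $|\hat V_n(y)-V^*(y)|\le An^{-g_h}$ for every node $y$ of height $h$ in $T$ and all $1\le n\le N$.

In Sections 5 and 6 we assume that $T$ is typical and that $Cons(h-\frac12,A)$ holds for some $h\ge1$ and $A\ge L$. We deduce $Cons(h,A^6)$. We write $g=g_h$ and $g'=g_{h-1/2}$, so that $0<g\le g'\le2/5$. Probability enters only in Section 7.

## 5 From Decision Nodes to Random Nodes

Let $y$ be a node of height $h$ in $T$, of either kind, and let $n\le N$. There are at most $n^\alpha$ counts $n_i$, and they sum to $n$. By (2) and the concavity of $u\mapsto u^{1-g'}$,
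$$\Big|\hat V_n(y)-\sum_i\frac{n_i}{n}V^*(i)\Big|\le\frac An\sum_i n_i^{1-g'}\le An^{-(1-\alpha)g'}\le An^{-g}.\tag{4}$$

**Lemma 1 (Random nodes).** *If $h$ is a half-integer, then $Cons(h,A^6)$ holds.*

*Proof.* Add (4) and (R), and use $g\le\alpha/2$ and $A+L\le A^6$. □

## 6 From Random Nodes to Decision Nodes

**Lemma 2 (Decision nodes).** *If $h$ is an integer, then $Cons(h,A^6)$ holds.*

*Proof.* Let $z$ have height $h$ in $T$, put $v=V^*(z)$, and let $n\le N$. Every child has $V^*(i)\le v$, so (4) gives $\hat V_n(z)\le v+An^{-g}$. It remains to bound $\hat V_n(z)$ from below.

**First step: the winning score is never far below $v$.** Suppose that visit $t\le n$ is decided by the scores. By (D), some existing child $j$ has $V^*(j)\ge v-Lt^{-g}$. Let $m$ be its number of earlier visits. Its estimation error is at most
$$Am^{-g'}=\Big(\sqrt{t^e/m}\Big)^{2g'}\Big(\big(At^{-eg'}\big)^{\frac1{1-2g'}}\Big)^{1-2g'}\le\sqrt{t^e/m}+A^5t^{-g}.$$
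Here we bounded a weighted geometric mean of two numbers by their sum, and used $\frac1{1-2g'}\le5$ and $g\le\frac{eg'}{1-2g'}$. The square root is exactly the bonus of $j$. Hence the score of $j$, and therefore that of the selected child, is at least
$$v-2A^5t^{-g}.\tag{5}$$

**Second step: apply this to the last selection of each child.** Let $t_i\le n$ be the last visit of $z$ that goes to child $i$. If $n_i\ge2$, this visit was decided by the scores, and (5) gives
$$v-\hat V_m(i)\le\sqrt{n^e/m}+2A^5t_i^{-g},\qquad m=n_i-1.\tag{6}$$
Multiply by $m$ and include the last reward, which falls short of $v$ by at most 1:
$$n_i\big(v-\hat V_{n_i}(i)\big)\le1+\sqrt{n^em}+2A^5m\,t_i^{-g}\le2\sqrt{n^en_i}+2A^5n_it_i^{-g}.$$
The final bound also holds trivially when $n_i=1$.

We now sum over $i$. By the Cauchy–Schwarz inequality and (3),
$$\sum_i\sqrt{n^en_i}\le n^{(1+\alpha+e)/2}\le n^{1-g}.$$
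The $n_i$ visits that go to child $i$ all occur no later than $t_i$, so
$$\sum_i n_it_i^{-g}\le\sum_{t=1}^nt^{-g}\le2n^{1-g}.$$
By (2), we obtain $v-\hat V_n(z)\le(2+4A^5)n^{-g}\le A^6n^{-g}$. □

## 7 Base Step, Typicality and Conclusion of the Proof

At height $\frac12$ we have $\alpha=1$, and the children are leaves, whose estimates are exact. So (R) implies $Cons(\frac12,L)$. By Lemmas 1 and 2,
$$T\text{ typical}\ \Longrightarrow\ Cons\big(H,L^{6^{2H-1}}\big).\tag{7}$$

**Lemma 3 (The sampled tree is typical).** *Let $\kappa=\min(1,\theta/2)$. The probability that $T$ is not typical is at most $4HN^{2H}\exp(-\kappa L)$.*

*Proof.* There are at most $2HN^{2H-1}$ non-leaf nodes in $T$, and $N$ values of $n$. It suffices to bound each failure probability by $2\exp(-\kappa L)$. We condition on the path leading to the node in question. Its children are then i.i.d.

For (D), there are $\lfloor n^\alpha\rfloor\ge n^\alpha/2$ candidates. By (1), each qualifies with probability at least $\min(1,\theta L^pn^{-\alpha})$. They all fail with probability at most $\exp(-\theta L^p/2)\le\exp(-\kappa L)$.

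For (R), a child chosen at visit $t\le n$ is either new or least visited among at least $t^\alpha/2$ children. It therefore has at most $2t^{1-\alpha}$ earlier visits, which gives
$$n_i\le3n^{1-\alpha},\qquad\sum_i(n_i/n)^2\le3n^{-\alpha}.\tag{8}$$
Hoeffding's inequality [6] states that, for independent $X_i\in[0,1]$ and constants $\lambda_i$, the sum $\sum_i\lambda_iX_i$ deviates from its mean by $u>0$ or more with probability at most $2\exp(-2u^2/\sum_i\lambda_i^2)$. By (8),
$$\mathbb P\Big(\Big|\sum_i\frac{n_i}{n}(X_i-\mathbb EX_i)\Big|\ge u\Big)\le2\exp\big(-\tfrac23u^2n^\alpha\big).\tag{9}$$
Take $X_i=V^*(i)$, whose mean is $V^*(w)$, and $u=Ln^{-\alpha/2}$. The bound becomes $2\exp(-2L^2/3)\le2\exp(-\kappa L)$. □

*Proof of Theorem 1.* Put $\eta=(g_H-\gamma)/6^{2H-1}$ and $L=N^\eta$, with $N$ large enough that $L\ge6$. By (7) and Lemma 3,
$$\mathbb P\big(|\hat V_N(x)-V^*(x)|>N^{-\gamma}\big)\le4HN^{2H}\exp(-\kappa N^\eta).$$
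Halving $\kappa$ and taking $K$ large absorbs both the polynomial factor and the finitely many excluded values of $N$. □

*Proof of Corollary 2.* Take $x=r$ and $N=n$, suppose that $T$ is typical, and use the notation of Lemma 2 at the root. For large $n$, the most visited child $i$ has $t_i\ge m=n_i-1\ge n^{1-\alpha}/2$. By (6) and $Cons(H-\frac12,A)$,
$$v-V^*(i)\le\sqrt{n^e/m}+3A^5m^{-g}\le4\sqrt2\,A^5n^{-(1-\alpha)g}\le A^6n^{-(1-\alpha)g}.$$
Here $A^6=L^{6^{2H-1}}$. We conclude as above, with $(1-\alpha)g$ in place of $g_H$. □

## 8 Evaluation and Sharpness of the Rates

### 8.1 The Retuned Coefficients

*Proof of Corollary 1.* Write $\gamma_h=\gamma_h(c)$. At decision nodes, $e_h\ge1/c$ and $1-\alpha_h-e_h=(c-1-q)\gamma_h>2\gamma_h$. The coefficients are thus admissible, and it suffices to prove $g_h>\gamma_h$ for all $h$.

At $h=\frac12$ this reads $\frac25>\frac13$. Assume that $g'>\gamma':=\gamma_{h-1/2}$.

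At a random node, $1/\gamma'=1/\gamma_h-3$. Hence $(1-\alpha_h)\gamma'=\gamma_h$, and also $\alpha_h/2>\gamma_h$.

At a decision node, $1/\gamma'=1/\gamma_h-(c-3)$. Hence
$$(1-\alpha_h)\gamma'>\gamma_h,\qquad\frac{\alpha_h}p>\gamma_h,\qquad\frac{e_h\gamma'}{1-2\gamma'}=\gamma_h,\qquad\frac{1-\alpha_h-e_h}2>\gamma_h.$$
Since $g'>\gamma'$, every term in (3) exceeds $\gamma_h$ in both cases. □

### 8.2 The Published Coefficients

The published coefficients are admissible, since $\alpha_h+e_h<\frac17+\frac12$ at decision nodes. We identify the smallest term in (3).

**Lemma 4.** *For the published coefficients, $g_1=1/(7p)$ and*
$$g_h=(1-\alpha_h)g'<\frac{\alpha_h}2\quad\big(h=\tfrac32,\tfrac52,\dots\big),\qquad g_h=\frac{e_hg'}{1-2g'}\le\frac7{11}g'\quad(h=2,3,\dots).$$

*Proof.* At $h=1$, the four terms in (3) are $\frac{12}{35}$, $\frac1{7p}$, $\frac7{10p}$ and a number above $\frac14$.

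At a half-integer $h\ge\frac32$, we have $g'\le\alpha_{h-1/2}=1/(10h-8)$. Therefore
$$(1-\alpha_h)g'\le\frac{10h-6}{(10h-3)(10h-8)}<\frac3{2(10h-3)}=\frac{\alpha_h}2.$$
In particular, $g_{3/2}=3/(28p)$.

At an integer $h\ge2$, we have $g'\le3/28$. So the third term in (3) is at most $\frac7{11}g'$. This is below the first term, which is at least $\frac{16}{17}g'$, and below the fourth, which is at least $\frac{15}{68}$. The third term is at most the second exactly when
$$\frac1{g'}-2\ge\frac{(10h-3)^2}{20h}.$$
For $h=2$ this follows from $\frac{22}3>\frac{289}{40}$. For $h\ge3$ we have $g'\le g_{h-1}\le1/(10h-13)$, so the left side is at least $10h-15\ge5h$, which exceeds the right side. □

*Proof of Corollary 3, given Theorem 2.* By Theorem 1, the printed statement holds if $g_h>\gamma_h(10)$ at all heights up to $d_{\max}$. By Theorem 2, it fails at the root, whatever its constant $C$, if $g_{d_{\max}}<1/(10d_{\max})$. Lemma 4 gives
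$$g_1=\frac1{7p},\qquad g_{3/2}=\frac3{28p},\qquad g_2=\frac{51}{80p(14p-3)}.$$
These decrease with $p$, and $p_1$ and $p_2$ solve $g_1=\frac1{10}$ and $g_2=\frac1{20}$ respectively. We always have $g_{1/2}>\frac13$. When $p<p_2$ we also have $g_1>\frac1{10}$ and $g_{3/2}>\frac1{13}$. This settles $d_{\max}\le2$.

For every $p>1$, we have $g_{5/2}<\frac{19}{22}\cdot\frac{51}{880}<\frac1{19}$, and so $g_3<\frac9{20}\cdot\frac1{17}<\frac1{30}$. Since $g_{h+1}\le\frac7{11}g_h$, it follows that $g_h<1/(10h)$ for every integer $h\ge3$. □

### 8.3 A Chain on Which the Rate Is Attained

*Proof of Theorem 2.* By induction on $h$, we construct processes with $\theta=\frac12$, with $V^*(r)=1$, and with all rewards below 1. A *stop action with loss* $D\in(0,1]$ is an action below which every reward equals $1-D$. Irrelevant uniform labels may be attached to states and actions, so that none is ever sampled twice.

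**Horizon 1.** The sampler returns a stop action with $\mathbb P(D\le u)=u^p$ for $u\in[0,1]$. The probability that one of the first $\lfloor n^\alpha\rfloor$ losses is below $n^{-\gamma}$ is at most $n^{\alpha-p\gamma}$. This tends to 0, because $\gamma>g_1=\alpha/p$.

**Construction for $h\ge2$.** Write $\alpha=\alpha_h$, $e=e_h$, $\beta=\alpha_{h-1/2}$ and $g'=g_{h-1/2}$. By Lemma 4, we can choose $\gamma'\in(g',\beta/2)$ so close to $g'$ that
$$\mu\gamma'<\gamma,\qquad\text{where }\mu=\frac e{1-2\gamma'}.$$
Since $\gamma'<\frac18$, we have $\mu<\frac23$ and hence $\alpha+\mu<1$. Choose also $b\in(\mu\gamma',\gamma)$, and $\gamma''>g_{h-1}$ with $(1-\beta)\gamma''<\gamma'$.

With probability $\frac12$, the sampler at the root returns a stop action with $\mathbb P(D\le u)=u^{\alpha/b}$ for $u\in[0,1]$. Otherwise it returns a *continue action*, which leads to the process of horizon $h-1$ built for $\gamma''$. Continue actions have value 1, so (1) holds with $\theta=\frac12$.

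**First step: continue actions are underestimated.** Let $w$ be a continue child of the root. By induction, and because all rewards are below 1, there is $c_0>0$ such that each child $i$ of $w$ satisfies $\mathbb E[1-\hat V_s(i)]\ge c_0s^{-\gamma''}$ for all $s\ge1$. By (2) and (8), for large $m$,
$$\mathbb E[1-\hat V_m(w)]\ge c_0(3m^{1-\beta})^{-\gamma''}\ge3m^{-\gamma'}.$$
The children of $w$ have independent subtrees and deterministic counts. So (9) applies to their empirical means, and gives
$$\hat V_m(w)\le1-2m^{-\gamma'}\quad\text{e.s. in }m.\tag{10}$$

**Second step: continue actions are rarely played.** Put $M_t=\lceil t^\mu\rceil$, so that $\sqrt{t^e/M_t}\le M_t^{-\gamma'}$. Let $E_t$ be the event that, among the first $\lfloor t^\alpha\rfloor$ children of the root,

- every continue child satisfies the inequality in (10) with $m=M_t$, and
- some stop child has loss at most $M_t^{-\gamma'}$.

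On $E_t$, a continue child with exactly $M_t$ earlier visits is not selected at episode $t$. Indeed, its score is at most $1-M_t^{-\gamma'}$, and that stop child has a strictly larger score.

Let $F$ be the event that the first $\lfloor t_0^\alpha\rfloor$ children of the root are all stop actions. It has positive probability. Whatever $t_0$ is,
$$\mathbb P(E_t^c\mid F)\le t^\alpha\,\mathbb P\big(\hat V_{M_t}(w)>1-2M_t^{-\gamma'}\big)+\exp\Big(-\tfrac12\lfloor t^\alpha\rfloor M_t^{-\gamma'\alpha/b}\Big).$$
The right side is summable in $t$, by (10) and because $\mu\gamma'<b$. Thus $G=F\cap\bigcap_{t>t_0}E_t$ has positive probability when $t_0$ is large.

On $G$, no continue child is visited up to time $t_0$. Since $M_t$ is nondecreasing, induction on $t$ shows that each continue child has at most $M_t$ visits after $t$ episodes. For large $n$, continue children therefore receive at most $n^\alpha M_n\le n/2$ of the first $n$ episodes.

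**Third step: stop actions are not good enough.** The probability that a stop action among the first $\lfloor n^\alpha\rfloor$ children has loss below $2n^{-\gamma}$ is at most $n^\alpha(2n^{-\gamma})^{\alpha/b}$. This tends to 0, because $\gamma>b$. Hence, with probability at least $\mathbb P(G)-o(1)$, at least half of the first $n$ episodes each lose $2n^{-\gamma}$ or more. In that case $\hat V_n(r)\le1-n^{-\gamma}$. □

## 9 Conclusion

The consistency of PUCT rests on two properties of the sampled tree: transition averages are accurate, and good actions appear early. Given these, it follows deterministically from concavity and from the score of each action at its last selection.

With the published coefficients, the exact exponent decreases geometrically with the horizon, because $e_h$ stays below $\frac12$. Letting $e_h$ approach 1 restores an exponent inversely proportional to the horizon, as announced in [2]. Some dependence on $p$ is unavoidable: the example of horizon 1 works for any $\alpha\le1$, so no choice of coefficients reaches the exponent $1/10$ when $p>10$. We have not tried to optimise the constants $K,\kappa,\eta$, and we do not claim that the retuned coefficients are optimal.
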